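# AN ELEMENTARY PROOF OF THE UNIVERSAL ERROR BOUND FOR CO-ARRAY INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits a theorem of Qiao and Pal on co-array interpolation. The theorem concerns uncorrelated sources separated by more than $4/M$, where $M$ is the number of contiguous non-negative lags. It bounds the error of any positive semidefinite (PSD) Toeplitz estimate at a lag $n\ge M$ by $O(n^2/M^2)$ times a measure of its error on the contiguous lags. We give a short proof that uses no dual certificate. It consists of an eigenvalue count, Gershgorin's theorem and a two-step matrix recursion. The proof gives explicit constants and relaxes the hypothesis $M>256$ to $M\ge2$. The error on the contiguous lags is measured against the noise-free correlation. If it is measured against the noisy correlation, the bound holds once the noise power is added to that error, and we show that this term cannot be dropped.

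***Index Terms*—** Difference co-array, Toeplitz completion, shift invariance, nuclear norm, DOA estimation.

## 1. INTRODUCTION

A sparse sensor array can estimate more directions of arrival (DOAs) than it has sensors, because it measures correlations at every lag of its difference co-array. For many geometries, including coprime arrays, some lags are missing. A common remedy is to fill them in so that the resulting Toeplitz matrix is PSD. Qiao and Pal [1, Theorem 1] showed that, for well-separated sources, this constraint alone controls the error at the missing lags, whichever algorithm is used.

In this paper we prove their theorem by linear algebra. One fixed matrix, with bounded powers, advances the steering vectors of all the true sources by a fixed number of lags. The residual of this prediction vanishes at the true DOAs, so any expression quadratic in the residual involves only the estimated spectrum, which is non-negative. This bounds a second difference of the error, and summing twice gives the quadratic growth in the lag. Apart from textbook matrix facts, the proof uses only the classical representation of a PSD Toeplitz matrix by a positive measure.

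**Related Work.** The proof in [1] is deferred to a lemma from [2, 3] and draws on super-resolution theory [4, 5, 6]. That theory constructs trigonometric polynomials with prescribed values and derivatives at the sources, and estimates them pointwise in regions near to and far from the sources. It then bounds the far mass and three local moments of the error separately. Later stability results for positive sources also construct certificates, either by building on [4], as in [7], or from Chebyshev systems [8]. Our proof needs none of these steps.

The ingredients we use have their own history. Shift invariance underlies ESPRIT [9] and the matrix pencil method [10]. Making a Gram matrix of exponentials diagonally dominant by a window goes back to Ingham [11], and the conditioning of Vandermonde matrices is used to analyze subspace methods in [12, 13]. Counting negative eigenvalues is familiar from PSD matrix recovery [14]. We are not aware of an earlier use of the recursion in Lemma 3 to bound extrapolation error.

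## 2. CO-ARRAY SIGNAL MODEL AND PSD INTERPOLATION

Let $D$ uncorrelated sources have powers $\sigma_i^2$ and normalized DOAs $\theta_i\in\mathbb T=\mathbb R/\mathbb Z$, and let $\sigma^2\ge0$ be the power of the white noise. With $\zeta_i=e^{j2\pi\theta_i}$, the correlation at lag $n$ is

$$r_n=x_n+\sigma^2\delta(n),\qquad x_n=\sum_{i=1}^D\sigma_i^2\zeta_i^n. \tag{1}$$

The contiguous non-negative lags of the co-array form the set $\mathbb U^+=\{0,\dots,M-1\}$. The lags to be estimated form $\mathbb V^+=\{0,\dots,N-1\}$, where $N>M$. We write $\mathbf a_{\mathbb U^+}(\theta)=[e^{j2\pi k\theta}]_{k\in\mathbb U^+}$, and $\mathcal T(\mathbf v)$ for the Hermitian Toeplitz matrix with first column $\mathbf v$. The DOAs are called *$\Delta$-separated* if any two of them are at wraparound distance at least $\Delta$.

The spectral and nuclear norms are denoted by $\|\cdot\|$ and $\|\cdot\|_*$. We use the standard facts

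$$|\operatorname{tr}\mathbf Y|\le\|\mathbf Y\|_*,\qquad \|\mathbf{XYZ}\|_*\le\|\mathbf X\|\,\|\mathbf Y\|_*\|\mathbf Z\|,\qquad \|\mathbf u\mathbf u^T\|_*=\|\mathbf u\|_2^2.$$

In particular, passing to a submatrix does not increase the nuclear norm.

### 2.1. PSD Estimates

A *PSD estimate* is any vector $\mathbf r^\#_{\mathbb V^+}$ with $\mathcal T(\mathbf r^\#_{\mathbb V^+})\succeq\mathbf 0$. By the Carathéodory–Toeplitz theorem [15], this condition holds if and only if there is a finite positive measure $\mu^\#$ on the unit circle with

$$r_k^\#=\int z^k\,d\mu^\#(z),\qquad 0\le k<N. \tag{2}$$

### 2.2. Interpolation Algorithms

Let $\tilde{\mathbf r}_{\mathbb U^+}=\mathbf r_{\mathbb U^+}+\mathbf w_{\mathbb U^+}$ be the correlation measured from finitely many snapshots. Both algorithms studied in [1] return PSD estimates whenever they are feasible.

**(a) Maximum Entropy (ME).** This method first finds the vector nearest to $\tilde{\mathbf r}_{\mathbb U^+}$ in $\ell_2$ whose Toeplitz matrix is PSD. Keeping those entries fixed, it then selects the PSD extension of largest determinant that fits the remaining data.

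**(b) Nuclear Norm Minimization (NUC-PSD).** This method minimizes $\|\mathcal T(\mathbf r^\#_{\mathbb V^+})\|_*=Nr_0^\#$ over PSD estimates that satisfy $\|\mathbf r^\#_{\mathbb U^+}-\tilde{\mathbf r}_{\mathbb U^+}\|_2\le\epsilon$ and fit the remaining data.

## 3. AN ELEMENTARY ANALYSIS OF EXTRAPOLATION ERROR

Given a PSD estimate, define

$$e_k=r_k^\#-x_k,\qquad \mathbf E=\mathcal T(\mathbf e_{\mathbb U^+}),\qquad \xi=\sup_{\theta\in\mathbb T}|\langle\mathbf a_{\mathbb U^+}(\theta),\mathbf e_{\mathbb U^+}\rangle|.$$

By (1), $e_n=r_n^\#-r_n$ for every $n\ge1$.

**Theorem 1.** *Let $M\ge2$, let the DOAs be $4/M$-separated, and put $C=4\cdot10^4$. Every PSD estimate satisfies, for $M\le n<N$,*

$$
\begin{aligned}
|r_n-r_n^\#|&\le C\,\frac{n^2}{M^2}\cdot\frac{\|\mathbf E\|_*}{M}\\
&\le C\,\frac{n^2}{M^2}\Big(\frac{6D\xi}{M}+e_0\Big)
\le C\,\frac{n^2}{M^2}\Big(\frac{6D\xi}{M}+\|\mathbf e_{\mathbb U^+}\|_2\Big).
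\end{aligned}\tag{3}
$$

**Remark 1.** The second line of (3) gives inequality (9) of [1] with $\bar c_3=C/\pi^2$, $\bar c_4=6$ and arbitrary $\bar c_1,\bar c_2>0$. As in [1], the term $e_0$ keeps its sign. We have not tried to optimize $C$.

**Remark 2.** In [1], the error on $\mathbb U^+$ is written $\mathbf x^\#_{\mathbb U^+}-\mathbf x_{\mathbb U^+}$. These symbols are not defined in the theorem, and they are later identified with $\mathbf r^\#_{\mathbb U^+}$ and $\mathbf r_{\mathbb U^+}$. This agrees with our $\mathbf e_{\mathbb U^+}$ when $\sigma=0$, or when the noise power is removed before interpolation. For $\sigma>0$ the inequality is false if $\mathbf x$ includes the noise (Example 1), so we take $\mathbf x$ to be the source part in (1). Theorem 2 gives a valid bound in terms of $\mathbf r^\#_{\mathbb U^+}-\mathbf r_{\mathbb U^+}$ for every $\sigma$.

### 3.1. Proof of Theorem 1

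The last inequality in (3) is trivial. The middle one is an eigenvalue count.

**Lemma 1.** *Every PSD estimate satisfies $\|\mathbf E\|_*\le Me_0+6D\xi$.*

*Proof.* Let $\phi(\theta)=\sum_{k=0}^{M-1}e_ke^{-j2\pi k\theta}$. Then $|\phi|\le\xi$, and $|e_0|=|\int_{\mathbb T}\phi|\le\xi$. Comparing entries shows that

$$\mathbf E=\int_{\mathbb T}(2\operatorname{Re}\phi-e_0)\,\mathbf a_{\mathbb U^+}\mathbf a_{\mathbb U^+}^H\,d\theta,\qquad \mathbf I=\int_{\mathbb T}\mathbf a_{\mathbb U^+}\mathbf a_{\mathbb U^+}^H\,d\theta,$$

so $\mathbf E\succeq-3\xi\mathbf I$. Also, $\mathbf E=\mathcal T(\mathbf r^\#_{\mathbb U^+})-\mathcal T(\mathbf x_{\mathbb U^+})$ is a PSD matrix minus a matrix of rank at most $D$, so it has at most $D$ negative eigenvalues. Hence

$$\|\mathbf E\|_*=\operatorname{tr}\mathbf E+2\sum_{\lambda_i(\mathbf E)<0}|\lambda_i(\mathbf E)|\le Me_0+6D\xi.\qquad\square$$

For the first inequality in (3) we use a shorter, weighted steering vector. A *window* is a list of weights $\omega_p=\omega_{-p}\ge0$, $|p|\le m$, with sum $1$. For $|z|=1$ put

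$$\mathbf b(z)=[\sqrt{\omega_p}\,z^p]_{|p|\le m},\qquad \mathbf A=[\mathbf b(\zeta_1),\dots,\mathbf b(\zeta_D)].$$

If $\mathbf A$ has full column rank, let $\mathbf A^\dagger$ be its pseudoinverse and $\kappa=\|\mathbf A\|\|\mathbf A^\dagger\|\ge1$ its condition number. Separation is used only to bound $\kappa$.

**Lemma 2.** *Let $L\ge1$ be an integer, and take the window $\omega_p=(L-|p|)/L^2$ with $m=L-1$. If the DOAs are $1/L$-separated, then $\mathbf A$ has full column rank and $\kappa^2\le11$.*

*Proof.* The matrix $\mathbf A^H\mathbf A$ has unit diagonal. Its entry for two DOAs at distance $\tau\in(0,1/2]$ is the Fejér kernel

$$\sum_p\omega_pe^{j2\pi p\tau}=\Big(\frac{\sin\pi L\tau}{L\sin\pi\tau}\Big)^2\le\frac1{4L^2\tau^2}.$$

On either side of a given DOA, the $l$th nearest DOA is at distance at least $l/L$. The off-diagonal entries of each row therefore sum to at most $2\sum_{l\ge1}1/(4l^2)=\pi^2/12<5/6$. By Gershgorin's theorem, the eigenvalues of $\mathbf A^H\mathbf A$ lie in $[1/6,11/6]$. □

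**Lemma 3.** *Take any window for which $\mathbf A$ has full column rank, and any integer $L\ge1$ with $2m+L<M$. Every PSD estimate satisfies, for $1\le n<N$,*

$$|e_n|\le3\kappa^4\lceil n/L\rceil^2\beta,\qquad\text{where }\ \beta=\|\mathbf E\|_*\max_p\omega_p .$$

*Proof.* With $\mu^\#$ as in (2), let $\nu=\mu^\#-\sum_i\sigma_i^2\delta_{\zeta_i}$. The formula $e_k=\int z^kd\nu$ holds for $0\le k<N$, and we use it to define $e_k$ for all other integers. Put

$$\mathbf B_k=\int z^k\,\mathbf b\mathbf b^H d\nu=\big[\sqrt{\omega_p\omega_q}\;e_{k+p-q}\big]_{p,q},\qquad \mathbf H_k=\int z^k\,\mathbf b\mathbf b^Td\nu .$$

Then $\operatorname{tr}\mathbf B_k=e_k$, and $\mathbf H_k$ is $\mathbf B_k$ with its columns reversed. For $|k|\le L$, the matrix $[e_{k+p-q}]_{p,q}$ is a submatrix of $\mathbf E$, because $2m+L<M$. Therefore

$$|e_k|\le\|\mathbf H_k\|_*\ \text{ for all }k,\qquad \|\mathbf H_k\|_*=\|\mathbf B_k\|_*\le\beta\ \text{ for }|k|\le L. \tag{4}$$

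*Step 1: the prediction residual.* Define

$$\mathbf Z=\operatorname{diag}(\zeta_1^L,\dots,\zeta_D^L),\qquad\mathbf S=\mathbf A\mathbf Z\mathbf A^\dagger,\qquad \mathbf u(z)=z^L\mathbf b(z)-\mathbf S\mathbf b(z).$$

Since $\mathbf A^\dagger\mathbf A=\mathbf I$, we have $\mathbf S^i=\mathbf A\mathbf Z^i\mathbf A^\dagger$ for $i\ge1$, and so $\|\mathbf S^i\|\le\kappa$ for all $i\ge0$. Since $\mathbf{SA}=\mathbf{AZ}$, the residual $\mathbf u$ vanishes at every $\zeta_i$. Away from these points, $\nu$ equals the positive measure $\mu^\#$. Hence for every integer $k$, the matrix $\mathbf R_k=\int z^k\mathbf u\mathbf u^Td\nu$ satisfies

$$
\begin{aligned}
\|\mathbf R_k\|_*&\le\int\|\mathbf u\|_2^2\,d\mu^\#=\operatorname{tr}\int\mathbf u\mathbf u^Hd\nu\\
&=\operatorname{tr}\big(\mathbf B_0-\mathbf B_L\mathbf S^H-\mathbf S\mathbf B_{-L}+\mathbf S\mathbf B_0\mathbf S^H\big)\le4\kappa^2\beta,
\end{aligned}\tag{5}
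$$

where the last step uses (4).

*Step 2: summing twice.* Let $\mathbf G_k=\int z^k\mathbf u\mathbf b^Td\nu$. Substituting $z^L\mathbf b=\mathbf S\mathbf b+\mathbf u$, first in the left factor and then in the right, gives

$$\mathbf H_{k+L}=\mathbf S\mathbf H_k+\mathbf G_k,\qquad \mathbf G_{k+L}=\mathbf G_k\mathbf S^T+\mathbf R_k. \tag{6}$$

Write $n=s+tL$ with $t=\lceil n/L\rceil$ and $-L<s\le0$. By (4), $\|\mathbf G_s\|_*=\|\mathbf H_{s+L}-\mathbf S\mathbf H_s\|_*\le2\kappa\beta$. Iterating (6) yields

$$\mathbf G_{s+iL}=\mathbf G_s(\mathbf S^T)^i+\sum_{l=0}^{i-1}\mathbf R_{s+lL}(\mathbf S^T)^{i-1-l},\qquad \mathbf H_n=\mathbf S^t\mathbf H_s+\sum_{i=0}^{t-1}\mathbf S^{t-1-i}\mathbf G_{s+iL}.$$

The first identity and (5) give $\|\mathbf G_{s+iL}\|_*\le2\kappa^3\beta(2i+1)$. The second then gives

$$|e_n|\le\|\mathbf H_n\|_*\le\kappa\beta+2\kappa^4\beta\sum_{i=0}^{t-1}(2i+1)\le3\kappa^4t^2\beta.\qquad\square$$

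*Proof of Theorem 1.* Use the window of Lemma 2 with $L=\lceil M/4\rceil$. Since $4/M\ge1/L$, that lemma gives $\kappa^2\le11$. The condition $2m+L=3L-2<M$ holds for $L=1$ because $M\ge2$, and for $L\ge2$ because $M\ge4L-3$. Finally, $\max_p\omega_p=1/L\le4/M$, and $\lceil n/L\rceil\le5n/M$ for $n\ge M$. Lemma 3 now gives the first inequality in (3) with constant $3\cdot11^2\cdot5^2\cdot4=36300\le C$. Lemma 1 gives the second. □

### 3.2. Consequences for Specific Algorithms

The algorithms of Section 2.2 control the difference $\mathbf d=\mathbf r^\#_{\mathbb U^+}-\mathbf r_{\mathbb U^+}$, so we restate the bound in those terms. Let $\xi_d=\sup_\theta|\langle\mathbf a_{\mathbb U^+}(\theta),\mathbf d\rangle|$.

**Theorem 2.** *Let $M\ge2$ and let the DOAs be $4/M$-separated. Every PSD estimate satisfies, for $M\le n<N$,*

$$|r_n-r_n^\#|\le C\,\frac{n^2}{M^2}\Big(\sigma^2+\min\Big\{\frac{6D\xi_d}{M}+d_0,\ \sqrt2\,\|\mathbf d\|_2\Big\}\Big). \tag{7}$$

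*For a solution of ME, the minimum in (7) is at most $2\sqrt2\,\|\mathbf w_{\mathbb U^+}\|_2$. For a solution of NUC-PSD, provided the true correlation is feasible, it is at most $\min\{6D/\sqrt M,\sqrt2\}\,(\epsilon+\|\mathbf w_{\mathbb U^+}\|_2)$.*

*Proof.* We have $\mathbf E=\mathcal T(\mathbf d)+\sigma^2\mathbf I$. The integral formula in the proof of Lemma 1, applied to $\mathbf d$, gives $\mathbf E\succeq\mathcal T(\mathbf d)\succeq-3\xi_d\mathbf I$. The same eigenvalue count then gives $\|\mathbf E\|_*\le M(d_0+\sigma^2)+6D\xi_d$. We also have

$$\|\mathbf E\|_*\le M\sigma^2+\sqrt M\,\|\mathcal T(\mathbf d)\|_F\le M\big(\sigma^2+\sqrt2\,\|\mathbf d\|_2\big).$$

Inserting these two bounds in the first line of (3) proves (7).

For ME, the vector $\mathbf r_{\mathbb U^+}$ is a candidate in the first step, so $\|\mathbf d\|_2\le2\|\mathbf w_{\mathbb U^+}\|_2$. For NUC-PSD, the constraint gives $\|\mathbf d\|_2\le\epsilon+\|\mathbf w_{\mathbb U^+}\|_2$, optimality gives $d_0\le0$, and the Cauchy–Schwarz inequality gives $\xi_d\le\sqrt M\|\mathbf d\|_2$. □

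For $\sigma=0$ this recovers the error bounds of [1, Theorems 2 and 3]. It also shows that the factor $D/\sqrt M$ in those bounds can be capped by a constant.

## 4. SHARPNESS RESULTS

Nothing in this section is needed for Theorem 1. In each example the estimate is PSD because it has the form (2).

**Example 1 (the noise term).** Let $\sigma>0$ and fix $n$ with $M\le n<N$. Let $\mu^\#$ be $\sum_i\sigma_i^2\delta_{\zeta_i}$ plus a mass $\sigma^2/n$ at each $n$th root of unity. Then $r_k^\#=r_k$ for $0\le k<n$, so $\mathbf d=\mathbf 0$, while $r_n^\#-r_n=\sigma^2$. Thus $\sigma^2$ cannot be removed from (7), whatever the constants.

**Example 2 (quadratic growth).** Take one source of unit power at $\theta_1=0$, and let $r_k^\#=\cos k\tau$. Then $e_0=0$ and $\xi\le\sum_{k<M}k^2\tau^2/2\le M^3\tau^2/6$, so $6D\xi/M+e_0\le M^2\tau^2$. On the other hand, $|e_n|\sim n^2\tau^2/2$ as $\tau\to0$. The factor $n^2/M^2$ in (3) therefore has the right order.

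**Example 3 (separation $1/M$).** Take $M$ sources of unit power at $\theta_i=i/M$, and obtain $\mu^\#$ by moving each of them by $1/(2M)$. Then $\mathbf e_{\mathbb U^+}=\mathbf 0$ but $|e_M|=2M$. No bound of the form (3) holds at separation $1/M$.

For large $M$, any separation constant greater than $1$ is enough. To show this, we keep Lemma 3 and replace Lemma 2 by a sharper known estimate (see also [13]).

**Theorem 3.** *Let $0<\gamma\le1$ and $M\ge8/\gamma$, and let the DOAs be $(1+\gamma)/M$-separated. Then every PSD estimate satisfies (3) for $M\le n<N$, with $C/\gamma^4$ in place of $C$.*

*Proof.* Put $\Delta=(1+\gamma)/M$ and $L=\lceil\gamma M/8\rceil$. Let $K=2m+1$ be the largest odd integer not exceeding $M-L$. Then $2m+L<M$ and $K\ge M-\gamma M/8-2\ge(1-3\gamma/8)M$. In particular, $K\Delta\ge1+\gamma/4$.

Take the flat window $\omega_p=1/K$. The off-diagonal entries of $\mathbf A^H\mathbf A$ are $\sin(\pi K\tau)/(K\sin\pi\tau)$ with $\tau=\theta_p-\theta_q$. Montgomery and Vaughan [16, Theorem 1] proved that, for real numbers $\theta_p$ that are $\Delta$-separated modulo $1$ and all complex $v_p$,

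$$\Big|\sum_{p\ne q}\frac{v_p\bar v_q}{\sin\pi(\theta_p-\theta_q)}\Big|\le\frac1\Delta\sum_p|v_p|^2 .$$

Write $\sin\pi K\tau=(e^{j\pi K\tau}-e^{-j\pi K\tau})/(2j)$ and apply this inequality to each term. We get $\|\mathbf A^H\mathbf A-\mathbf I\|\le1/(K\Delta)<1$, so $\kappa^2\le(K\Delta+1)/(K\Delta-1)\le9/\gamma$. Moreover, $\lceil n/L\rceil\le9n/(\gamma M)$ and $1/K\le2/M$. Lemmas 3 and 1 give (3) with constant $3\cdot9^4\cdot2/\gamma^4\le C/\gamma^4$. □

## 5. CONCLUSION

We derived the universal extrapolation bound of Qiao and Pal from a matrix recursion, with errors measured against the noise-free correlation. Positivity bounds the forcing term of the recursion, and separation is needed only to keep one weighted Vandermonde matrix well conditioned. The argument covers separation $4/M$ for every $M\ge2$. Combined with the Montgomery–Vaughan inequality, it covers separation $(1+\gamma)/M$ for $0<\gamma\le1$ and $M\ge8/\gamma$, and the bound fails at separation $1/M$.

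## 6. REFERENCES

[1] H. Qiao and P. Pal, "Unified analysis of co-array interpolation for direction-of-arrival estimation," *Proc. IEEE ICASSP*, 2017.

[2] H. Qiao and P. Pal, "Gridless line spectrum estimation and low-rank Toeplitz matrix compression using structured samplers: A regularization-free approach," *IEEE Trans. Signal Process.*, vol. 65, no. 9, 2017.

[3] H. Qiao and P. Pal, "Stable compressive low rank Toeplitz covariance estimation without regularization," *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2016.

[4] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Commun. Pure Appl. Math.*, vol. 67, no. 6, pp. 906–956, 2014.

[5] E. J. Candès and C. Fernandez-Granda, "Super-resolution from noisy data," *J. Fourier Anal. Appl.*, vol. 19, no. 6, pp. 1229–1254, 2013.

[6] G. Tang, B. N. Bhaskar and B. Recht, "Near minimax line spectral estimation," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, pp. 499–512, 2015.

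[7] V. I. Morgenshtern, "Super-resolution of positive sources on an arbitrarily fine grid," arXiv:2005.06756, 2020.

[8] A. Eftekhari, J. Tanner, A. Thompson, B. Toader and H. Tyagi, "Sparse non-negative super-resolution — simplified and stabilised," arXiv:1804.01490, 2018.

[9] R. Roy and T. Kailath, "ESPRIT — estimation of signal parameters via rotational invariance techniques," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 7, pp. 984–995, 1989.

[10] Y. Hua and T. K. Sarkar, "Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, no. 5, pp. 814–824, 1990.

[11] A. E. Ingham, "Some trigonometrical inequalities with applications to the theory of series," *Math. Z.*, vol. 41, pp. 367–379, 1936.

[12] W. Liao and A. Fannjiang, "MUSIC for single-snapshot spectral estimation: Stability and super-resolution," arXiv:1404.1484, 2014.

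[13] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *Proc. ACM STOC*, 2015.

[14] M. Wang, W. Xu and A. Tang, "A unique 'nonnegative' solution to an underdetermined system: From vectors to matrices," *IEEE Trans. Signal Process.*, vol. 59, no. 3, 2011.

[15] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.

[16] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc. (2)*, vol. 8, pp. 73–82, 1974.
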